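\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}_0}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Safe Linear Bandits with a Known Optimal Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the safe linear bandit of Amani, Alizadeh and Thrampoulidis, every action must satisfy a constraint $\mu^\top Bx\le c$ whose value is never observed. Their algorithm has regret $\widetilde O(\sqrt T)$ if it is told the safety gap and this gap is positive, and $\widetilde O(T^{2/3})$ otherwise. We ask what the learner should be told in order to reach $\sqrt T$ when the gap is zero. The answer is the optimal safe loss. On the Euclidean ball in $\R^d$, if this number is known to within $\eps$, the minimax regret is $\Theta(d\sqrt T+\min\{\eps T,T^{2/3}\})$. The $T^{2/3}$ term is therefore the cost of one scalar, and it does not grow with the dimension. We also prove a converse on the ball: for a generic $B$, up to $(d-6)/2$ smooth statistics of $\mu$ leave the regret at order $T^{2/3}$ unless they locally determine the optimal loss. Our algorithm applies to every convex decision set. With the optimal loss it has regret $o(T^{2/3})$ on every strictly convex one, and we show that it is minimax optimal in $d$, $T$ and $\eps$ on all $\ell_p$ balls with $1<p\le\infty$.
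\end{abstract}

\section{Introduction}

A learner who operates a physical system often sees the cost of an action but not the stress that it puts on the system. Amani, Alizadeh and Thrampoulidis \cite{amani} model this situation by a linear bandit in which one unknown vector $\mu$ determines both the observed loss $\mu^\top x$ and an unobserved constraint $\mu^\top Bx\le c$. Playing $x$ gives information about $\mu$ in the direction $x$, while the safety of $x$ depends on the direction $Bx$. Repeating a good action thus does little to establish that it is safe.

Their analysis turns on the \emph{safety gap} $\Delta=c-\mu^\top Bx^*$ of the best safe action $x^*$. If $\Delta$ is positive and is revealed to the learner, their Safe-LUCB algorithm has regret $\widetilde O(\sqrt T+\Delta^{-2})$. When the constraint binds, which is when it changes the optimal decision, the gap is zero and the guarantee becomes $\widetilde O(T^{2/3})$. This suggests a question. \emph{Is there a number that plays the role of the safety gap when the gap is zero, and if so, which numbers do?}

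We show that the optimal safe loss $\ell^*=\mu^\top x^*$ is such a number, and that it is essentially the only one. To see why it helps, consider the actions that trade off loss against constraint value efficiently. Among them, an action whose loss is larger than $\ell^*$ has a smaller constraint value than $x^*$, so it is safe. On a curved decision set, a rough estimate of $\mu$ locates the efficient actions up to a second-order error. The observed loss can then replace the missing constraint feedback.

Section \ref{sec:algo} turns this idea into an algorithm, Safe-TR, and Section \ref{sec:theory} analyzes it for arbitrary convex decision sets. On the Euclidean ball, with $\ell^*$ known to within $\eps$, the minimax regret is of order
\begin{equation}\label{eq:headline}
d\sqrt T+\min\{\eps T,\;T^{2/3}\}
\end{equation}
for a fixed threshold $c$ and a fixed confidence level. With exact knowledge of $\ell^*$, this is the rate of the unconstrained problem. With no knowledge it is $d\sqrt T+T^{2/3}$, whereas the bound of \cite{amani} is at best of order $(dT)^{2/3}$. In particular, the unobserved constraint does not change the order of the regret until $T\approx d^6$. We also find the minimax rate on every $\ell_p$ ball with $p>1$. It shows that curvature is needed, since on the cube knowing $\ell^*$ does not help. Section \ref{sec:other} contains the converse: smooth side information of dimension up to about $d/2$ can beat $T^{2/3}$ only by revealing $\ell^*$. All proofs are in the appendix.

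\medskip\noindent{\bf Notation.} For $Y\subset\R^d$, $\sym Y$ is the convex hull of $Y\cup(-Y)$. Given the decision set $\D$, we put $\Bb=\sym\D$. The norm with unit ball $\Bb$ is $\|\cdot\|$, its dual is $\|\cdot\|_*$, and $\|B\|$ is the induced operator norm. The Euclidean norm is $\|\cdot\|_2$. We write $\vee$ and $\wedge$ for maximum and minimum. The letter $C$ denotes an absolute constant, and $C_p$ a constant that depends only on $p$.

\subsection{Safe linear bandits with a hint}\label{sec:form}

\noindent{\bf Cost model.} In round $t=1,\dots,T$ the learner picks $x_t$ from a known set $\D\subset\R^d$ and sees $f(x_t)+\eta_t$, where $f(x)=\mu^\top x$ and $\eta_t$ is noise.

\smallskip\noindent{\bf Safety constraint.} A matrix $B$ and a threshold $c>0$ are known. An action $x\in\D$ is \emph{safe} if $g(x):=\mu^\top Bx\le c$. There is no feedback on $g$. We fix a minimizer $x^*$ of $f$ over the safe actions and write $\ell^*=f(x^*)$.

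\smallskip\noindent{\bf Hint.} Before the first round the learner receives a number $\tilde\ell$ with $|\tilde\ell-\ell^*|\le\eps$, where $\eps\in[0,1]$ is known. Under our normalization $|\ell^*|\le1$, so $\eps=1$ is the original problem of \cite{amani}.

\smallskip\noindent{\bf Regret.} Let $\gap(x)=f(x)-\ell^*$ and $R_T=\sum_{t=1}^T\gap(x_t)$.

\smallskip\noindent{\bf Goal.} Fix $\delta\in(0,1)$. A policy \emph{achieves regret $R$ at $\mu$} if, with probability at least $1-\delta$, all its actions are safe and $R_T\le R$. For a given $B$, take the infimum of the numbers $R$ that a single policy achieves for all parameters, hints and noise sequences allowed by Section \ref{sec:ass}. The \emph{minimax regret} $\Rc_T(\eps)$ is the supremum of this quantity over $\|B\|\le1$.

\subsection{Related Works}

The model, and the bounds that we improve on, are from \cite{amani}. Most later work adds a noisy measurement of the constraint in each round, under which $\widetilde O(\sqrt T)$ regret is attainable \cite{moradipari,pacchiano,directional,sridharan}. We borrow from that literature the device of shrinking an almost safe action toward the origin. The effect of the shape of the constraint set is studied in \cite{geometric}, in a model where the constrained response is observed. We know of no earlier result that uses the optimal value to certify an unobserved constraint, or that removes the dimension from the $T^{2/3}$ term.

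The exponent $2/3$ is familiar from partial monitoring \cite{bartok}, and our two-point lower bounds use the usual tradeoff between the cost and the value of information. Curvature makes the loss of a greedy action quadratic in the estimation error \cite{rusmevichientong}. Kirschner, Lattimore and Krause \cite{kirschner} use this fact to obtain $\widetilde O(\sqrt T)$ regret in globally observable linear partial monitoring on curved sets. Bubeck, Cohen and Li \cite{starved} show that a related improvement holds on the Euclidean ball and fails on $\ell_p$ balls with $p>2$. These works are the closest in technique, but their feasible sets are known. In our problem curvature alone leaves the regret at order $T^{2/3}$.

Knowledge of the optimal mean can give bounded regret in unconstrained finite-armed bandits \cite{bounded}, and hints about the optimal action of a linear bandit are studied in \cite{hints}. Exchanging the roles of objective and constraint, as Safe-TR does, is the idea behind level-set methods in convex optimization \cite{levelset}.

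\section{A Safe Trust-Region Algorithm}\label{sec:algo}

Safe-TR (Algorithm \ref{alg}) maintains a safe action $z$, called the \emph{anchor}, and halves a bound on its gap in each epoch. An epoch has two phases. The first estimates $\mu$ just well enough to compare near-optimal actions with each other (Section \ref{sec:explore}). The second supplies the one remaining scalar and moves the anchor (Section \ref{sec:update}).

\subsection{Model Assumptions}\label{sec:ass}

\begin{assumption}[Noise]\label{a:noise}
Given $x_t$ and the past, $\eta_t$ is $1$-sub-Gaussian.
\end{assumption}

\begin{assumption}[Decision set]\label{a:set}
$\D$ is compact and convex, and the origin is an interior point.
\end{assumption}

\begin{assumption}[Normalization]\label{a:norm}
$\|\mu\|_*\le1$ and $\|B\|\le1$.
\end{assumption}

The condition $\|\mu\|_*\le1$ says that $|f|\le1$ on $\D$, as in \cite{amani}. The condition on $B$ can be arranged by rescaling $B$ and $c$ together. Let
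\[
\kappa=\max\{u\le c:\ u\Bb\subset\D\}\in(0,1].
\]
Every point of $\kappa\Bb$ is safe. If $\D$ is symmetric then $\kappa=c\wedge1$. We treat $\kappa$ as a constant and do not optimize the dependence on it.

We measure curvature by the size of a paraboloid that fits around the midpoint of a chord.

\begin{definition}\label{def:mod}
A point $m$ is \emph{$\tau$-deep} if there is a linear functional $j$ such that
\begin{equation}\label{eq:deep}
j(u)+\|u\|^2/\tau^2\le1\quad\Longrightarrow\quad m+u\in\D .
\end{equation}
A \emph{chord modulus} of $\D$ is a nondecreasing function $\omega:(0,1]\to(0,\infty)$, with $\omega(\tau)/\tau$ nonincreasing and $\omega(1)\ge2$, such that $(x+y)/2$ is $\tau$-deep whenever $x,y\in\D$ and $\|x-y\|>\omega(\tau)$.
\end{definition}

A chord modulus is continuous and satisfies $\omega(\tau)\ge2\tau$. The constant $2$ is a chord modulus of every decision set, so the definition imposes no restriction. For $1<p\le\infty$ we write throughout
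\[
P=p\vee2,\qquad Q=p\wedge2,\qquad \alpha=Q/P\in[0,1].
\]

\begin{lemma}[Examples]\label{lem:mod}
\begin{enumerate}
\item[(i)] A strictly convex $\D$ has a chord modulus with $\omega(0+)=0$.
\item[(ii)] Suppose $\D=\{\psi\le1\}$, where $a\|u\|^2\le\psi(x+u)-\psi(x)-\nabla\psi(x)^\top u\le A\|u\|^2$ for all $x,u$ and some $a>0$. Then $2\sqrt{A/a}\,\tau$ is a chord modulus.
\item[(iii)] The unit $\ell_p$ ball has chord modulus $C_p\tau^\alpha$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[t]
\caption{Safe-TR}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} number of epochs $J$, confidence $\delta$, chord modulus $\omega$, mode V, G or N.
\State $z_0=0$, $\hat\mu_0=0$, $\beta_0=1$.
\For{$k=0,\dots,J-1$}
\State $r_k=2^{-k}$, $\gamma_k=\kappa r_k/20$, $\delta_k=2^{k-J-1}\delta$, $L_k=\log(e/\delta_k)$.
\State \textbf{Local exploration phase:} play in one of the sets \eqref{eq:Y} and obtain $\hat\mu_{k+1}$, $\beta_{k+1}$.
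\State \textbf{Anchor update phase:} compute $y$ from \eqref{eq:V}, \eqref{eq:G} or \eqref{eq:N}.
\State $z_{k+1}=\frac{c}{c+4\gamma_k}\,y$.
\EndFor
\State Play $z_J$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\subsection{Local exploration phase}\label{sec:explore}

We use a standard fact about nonadaptive estimation.

\begin{lemma}[Estimation]\label{lem:est}
Let $\Lambda=32d^2$. For every $n\ge1$ there are at most $n$ points $u_i\in\Bb$ and an estimator with the following property. If $\|\vartheta\|_*\le1$ and the values $\vartheta^\top u_i$ are observed with conditionally $1$-sub-Gaussian noise, then for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\hat\vartheta-\vartheta\|_*\le\sqrt{\Lambda\log(e/\delta)/n}.
\]
If $\Bb$ is the unit $\ell_p$ ball with $1<p\le\infty$, one may take $\Lambda=C_pd^{3-2/Q}$.
\end{lemma}

In epoch $k$, for each $s\in\{r_k,2r_k,4r_k,\dots,2\}$, the learner forms the convex set
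\begin{equation}\label{eq:Y}
Y_s=\frac{c}{c+5s}\Big\{x\in\D:\ \beta_k\|x-z_k\|\le2s,\ \ \hat\mu_k^\top(x-z_k)\le3s,\ \ \hat\mu_k^\top B(x-z_k)\le3s\Big\}.
\end{equation}
Its points will be shown to be safe and to have gap $O(s)$. Let $\phi_s\in(0,1]$ be the largest number with $\phi_s\Bb\subset\sym Y_s$. The learner selects the $s$ that maximizes $\phi_s^2/s$, which measures information per unit of regret.

Every $u\in\Bb$ can be written as $\phi_su=\pi y-(1-\pi)y'$ with $y,y'\in Y_s$ and $\pi\in[0,1]$. Playing $y$ and $y'$, and combining the two losses with these weights, gives an observation of $\phi_s\mu^\top u$ with $1$-sub-Gaussian noise. In this way the learner applies Lemma \ref{lem:est} to $\vartheta=\phi_s\mu$ with
\begin{equation}\label{eq:budget}
n=\lceil N_k/s\rceil,\qquad N_k=10^{10}\kappa^{-7}\Lambda L_k\,\omega(\sqrt{r_k})^2/r_k^2 .
\end{equation}
It then sets $\hat\mu_{k+1}=\hat\vartheta/\phi_s$ and $\beta_{k+1}=\phi_s^{-1}\sqrt{\Lambda L_k/n}$.

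\subsection{Anchor update phase}\label{sec:update}

Write $z=z_k$, $\gamma=\gamma_k$, $\hat f(x)=\hat\mu_{k+1}^\top x$ and $\hat g(x)=\hat\mu_{k+1}^\top Bx$. The \emph{trust region} is
\[
X=\{x\in\D:\ \beta_{k+1}\|x-z\|\le\gamma\}.
\]
On $X$ the increments $f(x-z)$ and $g(x-z)$ are known to within $\gamma$. It remains to locate the anchor relative to the optimum. There are three ways to do so.

\smallskip\noindent{\bf Mode V (the value is given).} Play $z$ for $\lceil2L_k/\gamma^2\rceil$ rounds, let $\bar f$ be the average loss, and take
\begin{equation}\label{eq:V}
y\in\argmin\{\hat g(x):\ x\in X,\ \bar f+\hat f(x-z)\le\tilde\ell+3\gamma\}.
\end{equation}
This is the action with the smallest estimated constraint value among those that match the hint. The threshold $c$ does not appear in \eqref{eq:V}.

\smallskip\noindent{\bf Mode G (the safety gap is known to be positive).} Take
\begin{equation}\label{eq:G}
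y\in\argmin\{\hat g(x):\ x\in X,\ \hat f(x)\le\textstyle\min_X\hat f+2\gamma\}.
\end{equation}

\smallskip\noindent{\bf Mode N (nothing is given).} Play the safe action $\kappa Bz$ for $\lceil2L_k/(\kappa\gamma)^2\rceil$ rounds, let $\bar g$ be the average loss divided by $\kappa$, and take
\begin{equation}\label{eq:N}
y\in\argmin\{\hat f(x):\ x\in X,\ \bar g+\hat g(x-z)\le c+2\gamma\}.
\end{equation}
In any mode, set $y=0$ if the program is infeasible.

\section{Regret Analysis of Safe-TR}\label{sec:theory}

\subsection{Exploring near the optimum}

Let $K(r)$ be the set of safe actions with gap at most $r$, and let $h(r)$ be its diameter. Comparing the points of $K(r)$ to within $r$ requires knowing $\mu$ to within $r/h(r)$. On a ball one might expect $h(r)=O(\sqrt r)$, but this does not hold uniformly in $\mu$. If $B^\top\mu$ is nearly parallel to $-\mu$, a whole slice of the ball can be nearly optimal. The main geometric step shows that whenever $K(r)$ is large, exploration is correspondingly cheap. Put
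\[
K(s,z)=\{x\in K(s):\ g(x)\le g(z)+s\}.
\]
These are near-optimal actions whose approximate safety can be inferred from that of $z$.

\begin{lemma}[Cheap exploration]\label{lem:geo}
For every $r\in(0,1]$ and $z\in K(r)$ there are $s\in[r,2]$ and $\phi>0$ such that
\[
\phi\Bb\subset\sym K(s,z)\qquad\text{and}\qquad h(r)^2\,\frac{s}{\phi^2}\le10^5\kappa^{-3}\,\omega(\sqrt r)^2 .
\]
\end{lemma}

\subsection{General upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions \ref{a:noise}--\ref{a:norm} hold, and put $r=2^{-J}$ and $L=\log(e/\delta)$. In mode V with $\eps\le\kappa r/10$, and in mode G with $\Delta>0$, Safe-TR achieves regret
\[
Tr+C\kappa^{-8}\Lambda L\,\frac{\omega(\sqrt r)^2}{r^2}.
\]
In mode N it achieves the same bound plus $C\kappa^{-4}L/r^2$.
\end{theorem}

The extra term in mode N involves neither $\Lambda$ nor $\omega$. To optimize over $r$, define
\[
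G_T=T\wedge\inf_{0<r\le1}\Big\{Tr+\Lambda L\,\omega(\sqrt r)^2/r^2\Big\}.
\]

\begin{corollary}\label{cor}
With a suitable choice of $J$ and of mode V or N, Safe-TR achieves regret
\[
C\kappa^{-8}\Big(G_T+\min\{\eps T,\ (LT^2)^{1/3}\}\Big).
\]
If $\Delta>0$, mode G achieves regret $C\kappa^{-8}G_T$. For every strictly convex $\D$ one can choose $\omega$ so that $G_T=o(T^{2/3})$. For the sets in Lemma \ref{lem:mod}(ii), $G_T\le Cd\sqrt{(A/a)LT}$.
\end{corollary}

Thus, on smooth and strongly convex sets, knowing $\ell^*$ to within $d/\sqrt T$ gives regret $O(d\sqrt T)$ uniformly over $B$ and $\mu$, including all instances with $\Delta=0$. On these sets the corollary also strengthens the positive-gap result of \cite{amani}. The learner needs to know only that $\Delta>0$, and the term $\Delta^{-2}$ disappears.

\subsection{Matching lower bounds}

The dependence on the hint is optimal for every symmetric decision set.

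\begin{theorem}[Cost of the optimal loss]\label{thm:hint}
Let $\D=-\D$, $d\ge2$, $c\le1/16$ and $\delta<1/4$. Then
\[
\Rc_T(\eps)\ge\tfrac1{16}\min\Big\{\eps T,\ \big(T^2\log\tfrac1{4\delta}\big)^{1/3}\Big\}.
\]
\end{theorem}

The case $\eps=1$ shows that the exponent $2/3$ of \cite{amani} cannot be improved without side information. Together with Corollary \ref{cor} it says more. For every strictly convex symmetric $\D$, all limit points of $\Rc_T(1)/T^{2/3}$ lie between two positive constants that depend only on $c$ and $\delta$, while $\Rc_T(0)/T^{2/3}\to0$.

On $\ell_p$ balls the term $G_T$ is optimal as well.

\begin{theorem}[Minimax regret on $\ell_p$ balls]\label{thm:lp}
Let $\D$ be the unit $\ell_p$ ball, $1<p\le\infty$. Let $d\ge3$, $c\le1/16$, $\delta\le1/8$ and $T\ge d^{3-2/Q}$. For all $\eps\in[0,1]$, up to factors that depend only on $p$, $c$ and $\delta$,
\[
\Rc_T(\eps)\asymp T\left(\frac{d^{3-2/Q}}{T}\right)^{\frac1{3-\alpha}}+\min\{\eps T,\ T^{2/3}\}.
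\]
\end{theorem}

For $p=2$ this is \eqref{eq:headline}. For $p=\infty$ the rate is $(dT)^{2/3}$ for every $\eps$. So on the cube the hint does not improve the minimax rate, and the dimension stays in the leading term.

\section{Other Side Information}\label{sec:other}

Could a different statistic, such as the norm of $\mu$, the Lagrange multiplier of the constraint, or several coordinates of $\mu$, do what $\ell^*$ does? Some regularity must be required, because the digits of one real number can encode all of $\mu$. We consider smooth statistics. Revealing the value of a $C^2$ submersion with values in $\R^k$ tells the learner that $\mu$ lies in a known $C^2$ submanifold of codimension $k$.

Let $\D$ be the Euclidean unit ball, and let
\[
\Theta=\{\mu:\ \|\mu\|_2<1,\ \ -\mu^\top B\mu>c\|\mu\|_2,\ \ \mu\text{ and }B^\top\mu\text{ are linearly independent}\}.
\]
The second condition says that the unconstrained optimum is unsafe. If $B$ is not a multiple of the identity, the open set $\Theta$ agrees up to a null set with the set of instances that have $\Delta=0$.

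\begin{theorem}[Only the optimal loss helps]\label{thm:only}
Let $\|B\|\le1$ and $\delta<1/4$. Suppose the learner knows that $\mu\in M$, where $M\subset\Theta$ is a connected $C^2$ submanifold of codimension $k$ and
\[
\rank(B-B^\top)>2k+4 .
\]
\begin{enumerate}
\item[(i)] If $\ell^*$ is constant on $M$, Safe-TR achieves regret $C\kappa^{-8}d\sqrt{LT}$ at every $\mu\in M$.
\item[(ii)] Otherwise there are $\mu\in M$ and $b>0$ with the following property under standard Gaussian noise. For all large $T$, no policy that is safe with probability at least $1-\delta$ at every point of $M$ achieves regret $bT^{2/3}$ at $\mu$.
\end{enumerate}
\end{theorem}

Almost every $B$ has $\rank(B-B^\top)\ge d-1$, and then the theorem covers all $k\le(d-6)/2$. In this range, a learner who knows $k$ smooth statistics exactly still has regret of order $T^{2/3}$, unless $\ell^*$ is constant on each connected component of their level sets. No exponent between $1/2$ and $2/3$ occurs.

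The proof has two steps. If $M$ contains no hard instance and $\ell^*$ varies on $M$, then $x^*(\mu)$ must be normal to a level set of $\ell^*$ within $M$. But the vector field $\mu\mapsto x^*(\mu)$ twists at a rate given by $B-B^\top$, so it cannot be normal to a manifold of small codimension. The second step is the classical dimension bound for integral manifolds in contact geometry \cite[Appendix 4]{arnold}, which we prove directly in the form needed.

\section{Conclusions}

On smooth and strongly convex decision sets, the $T^{2/3}$ regret of the safe linear bandit comes from not knowing the optimal loss. A learner who is given this number has regret $O(d\sqrt T)$, and a learner who is not pays an additional $O(T^{2/3})$ that does not depend on the dimension. On the ball, with a generic constraint matrix, no other low-dimensional smooth side information can replace it.

The safety guarantees of modes V and G rely on the side information being correct. We have not optimized the dependence on $\kappa$ or studied computational cost. It remains open whether the threshold $k\approx d/2$ in Theorem \ref{thm:only} is sharp, and which statistics suffice when $B$ is symmetric.

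\appendix

\section{Proof of Lemmas \ref{lem:mod} and \ref{lem:est}}

We use the inequalities of Clarkson and of Ball, Carlen and Lieb (see \cite{bcl}). For the $\ell_p$ norm with $1<p<\infty$, they give
\begin{align}
\tfrac12\big(\|x+u\|^P+\|x-u\|^P\big)&\ge\|x\|^P+(Q-1)\|u\|^P,\label{eq:uc}\\
\tfrac12\big(\|x+u\|^Q+\|x-u\|^Q\big)&\le\|x\|^Q+(P-1)\|u\|^Q.\label{eq:us}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:mod}]
Let $m$ denote the midpoint of a chord of length $h$.

(i) If $m+\tau\Bb\subset\D$, then $m$ is $\tau$-deep with $j=0$. Let $\omega_0(\tau)\le2$ be the supremum of the lengths of the chords for which this inclusion fails. Compactness and strict convexity give $\omega_0(0+)=0$. The function
\[
\omega(\tau)=\sup_{0<\tau'\le1}(1\wedge\tau/\tau')\,(\omega_0(\tau')\vee2\tau')
\]
dominates $\omega_0$ and has all the required properties.

(ii) If $h>2\sqrt{A/a}\,\tau$, then $1-\psi(m)\ge ah^2/4\ge A\tau^2$. So \eqref{eq:deep} holds with $j(u)=\nabla\psi(m)^\top u/(A\tau^2)$.

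(iii) For $p=\infty$ take $\omega\equiv2$. Otherwise put $b=(P-1)\tau^Q$. By \eqref{eq:uc},
\[
1-\|m\|^Q\ge1-\|m\|\ge(1-\|m\|^P)/P\ge(Q-1)(h/2)^P/P,
\]
and this is at least $2b$ when $h>C_p\tau^{\alpha}$. Let $j_0$ be a subgradient of $\|\cdot\|^Q$ at $m$, so that $\|m-u\|^Q\ge\|m\|^Q-j_0(u)$. By \eqref{eq:us} and the inequality $\|u\|^Q\le\tau^Q(1+\|u\|^2/\tau^2)$,
\[
\|m+u\|^Q\le\|m\|^Q+j_0(u)+2b\big(1+\|u\|^2/\tau^2\big).
\]
Enlarge $C_p$ so that $1-\|m\|^Q\ge4b$ and $C_p\ge2$. Then \eqref{eq:deep} holds with $j=j_0/(2b)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
If $n\le\Lambda$, take $\hat\vartheta=0$. Otherwise use the Kiefer--Wolfowitz theorem \cite[Theorem 21.1]{book}. It gives a distribution $\pi$ on at most $d(d+1)/2$ points of $\Bb$ whose second moment matrix $\Sigma$ satisfies $x^\top\Sigma^{-1}x\le d$ for all $x\in\Bb$. Use each support point $u$ exactly $\lceil n\pi(u)/2\rceil$ times, which makes at most $n$ points in total. The Gram matrix $V$ satisfies $V\succeq n\Sigma/2$. For the least squares estimator, the vector $Z=V^{1/2}(\hat\vartheta-\vartheta)$ is $1$-sub-Gaussian in every unit direction. A $1/2$-net of the sphere gives $\|Z\|_2^2\le8(d\log5+\log(1/\delta))$ with probability at least $1-\delta$. Finally, $\|\hat\vartheta-\vartheta\|_*^2\le(2d/n)\|Z\|_2^2$.

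This also covers $\ell_p$ with $p\ge2$. For $p<2$, let $p'=p/(p-1)$ and use each coordinate vector $\lfloor n/d\rfloor$ times. Each coordinate error is $\sqrt{2d/n}$-sub-Gaussian. For $q\ge p'$, Minkowski's inequality gives
\[
(\E\|\hat\vartheta-\vartheta\|_{p'}^q)^{1/q}\le Cd^{1/p'}\sqrt{qd/n}.
\]
Apply Markov's inequality with $q=p'\log(e/\delta)$, and note that $1+2/p'=3-2/p$.
\end{proof}

\section{Proof of Lemma \ref{lem:geo}}

Let $y$ be a point of $K(r)$ farthest from $z$, and let $h=\|y-z\|$, so that $h(r)\le2h$. Put
\[
W=\omega(\sqrt r),\qquad\nu=\|\mu\|_*\vee r,\qquad\tau_0=\sqrt{r/\nu}\in[\sqrt r,1].
\]
Both $f$ and $g$ are $\nu$-Lipschitz. Since $\omega(\tau)/\tau$ is nonincreasing,
\begin{equation}\label{eq:omW}
\omega(\tau)\le W\tau/\sqrt r\qquad\text{for }\tau\in[\sqrt r,1].
\end{equation}

\paragraph{The case $h\le4\omega(\tau_0)$ or $r>\kappa/2$.}
Take $s=2\nu$. Then $K(s,z)$ is the whole safe set, so we may take $\phi=\kappa$. If $h\le4\omega(\tau_0)$, then \eqref{eq:omW} gives $h^2s\le32W^2$. If $r>\kappa/2$, then $W^2\ge4r>2\kappa$, so $h^2s\le8\le4W^2/\kappa$. In both cases $h(r)^2s/\phi^2\le128\kappa^{-3}W^2$.

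From now on, assume that $h>4\omega(\tau_0)$ and $r\le\kappa/2$.

\paragraph{The constraint is nearly active at the midpoint.}
Let $m=(y+z)/2\in K(r)$. Since $\omega(\tau_0)<h/2<\omega(1)$, there is $\tau\in(\tau_0,1)$ with $\omega(\tau)=h/2$. Then $m$ is $\tau$-deep; let $j$ be as in \eqref{eq:deep}. Also $\tau/\tau_0\ge\omega(\tau)/\omega(\tau_0)>2$. Hence $\tau^2\nu>4r$, and in particular $\nu=\|\mu\|_*$.

Take a unit vector $e$ with $j(e)=-\|j\|_*$. The vector $u=\tau^2\|j\|_*e$ satisfies $j(u)+\|u\|^2/\tau^2=0$. So $m+u\in\D$, which forces $\tau^2\|j\|_*\le2$. Now \eqref{eq:deep} shows that $m+(\tau^2/3)\Bb\subset\D$.

The ball around $m$ of radius $\varrho=(\tau^2/3)\wedge((c-g(m))/\nu)$ is therefore safe. It contains a point with loss $f(m)-\varrho\nu$, so $\varrho\nu\le\gap(m)\le r$. As $\tau^2\nu/3>r$, it follows that $c-g(m)\le r$. Consequently
\begin{equation}\label{eq:gm}
g(m)\ge\kappa/2,\qquad g(m)-g(z)=g(y)-g(m)\le r .
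\end{equation}

\paragraph{A disc of near-optimal actions.}
Let $H=\ker g$. Let $a$ be the maximum of $-j$ on $H\cap\Bb$, attained at $e_0$, and put $\theta=1\vee a\tau$. Note that $\theta\tau\le2$. If $u\in H$ and $\|u\|\le\tau/(2\theta)$, then $m\pm u\in\D$ by \eqref{eq:deep}. Both points are safe, so $|f(u)|\le r$. By homogeneity,
\begin{equation}\label{eq:flat}
|f(u)|\le(2\theta r/\tau)\,\|u\|\qquad\text{for all }u\in H.
\end{equation}
Put $\rho=\theta\tau/9$. Let $m'=m$ if $\theta=1$, and $m'=m+2\rho e_0$ otherwise. Consider the disc
\[
S=m'+\rho(H\cap\Bb).
\]
Each of its points has the form $m+u$ with $u\in H$ and $\|u\|\le3\rho$. If $\theta=1$, then $S\subset\D$ because $\rho\le\tau/2$. If $\theta>1$, then $j(u)\le-a\rho=-\theta^2/9$ and $\|u\|^2/\tau^2\le\theta^2/9$, so again $S\subset\D$.

On $S$ we have $g=g(m)$. By \eqref{eq:flat}, the gap on $S$ is at most $r+\frac23\theta^2r\le2\theta^2r$. Together with \eqref{eq:gm}, this gives $S\subset K(s,z)$ for $s=2\wedge2\theta^2r$.

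\paragraph{From the disc to a ball.}
The set $\sym S$ contains $\pm m'$ and $\rho(H\cap\Bb)$. Write any $x\in\Bb$ as $x=bm'+v$ with $b=g(x)/g(m')$ and $v\in H$. By \eqref{eq:gm}, $|b|\le2/\kappa$ and $\|v\|\le3/\kappa$. Since $\rho\le1$, we get $\phi\Bb\subset\sym S$ for $\phi=\kappa\rho/5=\kappa\theta\tau/45$. By \eqref{eq:omW}, $h(r)\le4\omega(\tau)\le4W\tau/\sqrt r$. Therefore
\[
h(r)^2\frac s{\phi^2}\le\frac{16W^2\tau^2}{r}\cdot2\theta^2r\cdot\frac{45^2}{\kappa^2\theta^2\tau^2}=64800\,\frac{W^2}{\kappa^2},
\]
which proves the lemma. \qed

\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor}}

\subsection{Preliminaries}

We analyze all $J$ epochs, even if they extend past round $T$. Safe actions have nonnegative gap, so this can only overestimate the regret.

In epoch $k$, conditionally on the past, the bound $\|\hat\mu_{k+1}-\mu\|_*\le\beta_{k+1}$ fails with probability at most $\delta_k$ by Lemma \ref{lem:est}. The bound $|\bar f-f(z_k)|\le\gamma_k$ in mode V, or $|\bar g-g(z_k)|\le\gamma_k$ in mode N, fails with probability at most $2e^{-L_k}\le\delta_k$. As $2\sum_k\delta_k\le\delta$, we may work on the event that none of these bounds fails. We prove by induction that
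\begin{equation}\label{eq:inv}
z_k\in K(r_k)\qquad\text{and}\qquad\beta_k\,h(r_k)\le2r_k .
\end{equation}
This holds for $k=0$, where also $\|\hat\mu_0-\mu\|_*\le\beta_0$. Assume it for some $k<J$, and write $r,z,\gamma$ for $r_k,z_k,\gamma_k$.

\subsection{The exploration phase}

Let $x$ belong to the set in braces in \eqref{eq:Y}. Since $\|B\|\le1$, the estimates of $f(x-z)$ and $g(x-z)$ have error at most $2s$. So $\gap(x)\le6s$ and $g(x)\le c+5s$. After shrinking, every point of $Y_s$ is safe and has gap at most $6s+5s/c\le11s/\kappa$. The regret of the phase is thus at most
\begin{equation}\label{eq:cost}
2n\cdot11s/\kappa\le22(N_k+2)/\kappa .
\end{equation}

By convexity, $x^*+(r/s)(K(s)-x^*)\subset K(r)$ for $s\ge r$. Hence $h(s)\le(s/r)h(r)$, and \eqref{eq:inv} gives $\beta_kh(s)\le2s$. A point $x\in K(s,z)$ therefore satisfies $\beta_k\|x-z\|\le2s$, $f(x-z)\le s$ and $g(x-z)\le s$. It follows that
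\[
Y_s\supset\tfrac{c}{c+5s}K(s,z),\qquad\text{where }\tfrac c{c+5s}\ge\tfrac\kappa{11}.
\]
The sets $K(s,z)$ increase with $s$. Round the level from Lemma \ref{lem:geo} up to the dyadic grid, which at most doubles it. The level selected by the algorithm is at least as good as this one, so it satisfies
\[
h(r)^2s/\phi_s^2\le2\cdot11^2\cdot10^5\,\kappa^{-5}\omega(\sqrt r)^2 .
\]
By \eqref{eq:budget},
\begin{equation}\label{eq:trust}
\beta_{k+1}^2h(r)^2\le\frac{\Lambda L_k}{N_k}\cdot\frac{h(r)^2s}{\phi_s^2}\le0.00242\,\kappa^2r^2\le\gamma^2 .
\end{equation}
Since $x^*$ and $z$ lie in $K(r)$, this shows that $x^*\in X$. It also gives $\beta_{k+1}h(r_{k+1})\le\gamma\le2r_{k+1}$, which is the second half of \eqref{eq:inv} for $k+1$.

\subsection{The anchor update}

For $x\in X$ we have $|(\hat f-f)(x-z)|\le\gamma$ and $|(\hat g-g)(x-z)|\le\gamma$. So differences between two points of $X$ are estimated to within $2\gamma$. We claim that in each mode
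\begin{equation}\label{eq:y}
f(y)\le\ell^*+6\gamma,\qquad g(y)\le c+4\gamma .
\end{equation}

\paragraph{Mode V.} We have $\eps\le\kappa r_J/10\le\gamma$, and $\bar f+\hat f(x-z)$ is within $2\gamma$ of $f(x)$ on $X$. Thus $x^*$ is feasible in \eqref{eq:V}. Hence $\hat g(y)\le\hat g(x^*)$ and $g(y)\le g(x^*)+2\gamma\le c+2\gamma$. Feasibility of $y$ gives $f(y)\le\tilde\ell+5\gamma\le\ell^*+6\gamma$.

\paragraph{Mode G.} Since $\Delta>0$, convexity shows that $x^*$ minimizes $f$ over $\D$. So $x^*$ is feasible in \eqref{eq:G}, and $g(y)\le c+2\gamma$ as before. Also $\hat f(y)\le\hat f(x^*)+2\gamma$, so $f(y)\le\ell^*+4\gamma$.

\paragraph{Mode N.} The function $\bar g+\hat g(x-z)$ is within $2\gamma$ of $g(x)$ on $X$. So $x^*$ is feasible in \eqref{eq:N}, which gives $f(y)\le\ell^*+2\gamma$. Feasibility of $y$ gives $g(y)\le c+4\gamma$.

\medskip
By \eqref{eq:y}, $z_{k+1}$ is safe and has gap at most $6\gamma+4\gamma/c\le10\gamma/\kappa=r_{k+1}$. This completes the induction.

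\subsection{Completing the proofs}

In mode V, the rounds spent at $z_k$ cost at most $r_k\lceil2L_k/\gamma_k^2\rceil\le N_k$, because $\omega(\sqrt{r_k})^2\ge4r_k$. In mode N, the rounds spent at $\kappa Bz_k$ cost at most $C\kappa^{-4}L_k/r_k^2$. The rounds spent at $z_J$ cost at most $Tr_J$. Moreover,
\[
L_k\le(J-k+2)L,\qquad\frac{\omega(\sqrt{r_k})^2}{r_k^2}\le2^{-(J-k)}\frac{\omega(\sqrt{r_J})^2}{r_J^2}.
\]
Summing these costs and \eqref{eq:cost} over $k$ proves Theorem \ref{thm:upper}.

For the corollary, note first that $J=0$ achieves regret $T$ without any hint. Next, let $r^\circ$ attain the infimum in $G_T$. Put $r'=r^\circ\vee(10\eps/\kappa)$ in mode V, $r'=r^\circ$ in mode G, and $r'=r^\circ\vee(L/T)^{1/3}$ in mode N. If $r'>1$, take $J=0$. Otherwise choose $J$ with $2^{-J}\in[r',2r')$. Since $\omega(\sqrt r)^2/r^2$ is decreasing, Theorem \ref{thm:upper} gives the stated bounds.

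If $\omega(0+)=0$, the choice $r=bT^{-1/3}$ shows that $\limsup G_T/T^{2/3}\le b$ for every $b>0$. If $\omega(\tau)=A_0\tau^\alpha$, the choice $r=(A_0^2\Lambda L/T)^{1/(3-\alpha)}$ gives
\begin{equation}\label{eq:GT}
G_T\le2T\,(A_0^2\Lambda L/T)^{1/(3-\alpha)};
\end{equation}
when this $r$ exceeds $1$, the same bound follows from $G_T\le T$. Lemma \ref{lem:mod} now gives the last two claims. \qed

\section{Proof of Theorems \ref{thm:hint} and \ref{thm:lp}}

\subsection{Preliminaries}

In all lower bounds the noise is i.i.d.\ standard Gaussian. For a fixed policy and hint, the laws of the transcript satisfy
\begin{equation}\label{eq:KL}
\mathrm{KL}(\Pr\nolimits_\mu\,\|\,\Pr\nolimits_{\mu'})=\tfrac12\E_\mu\sum_t\big((\mu-\mu')^\top x_t\big)^2 .
\end{equation}

\begin{lemma}[Two points]\label{lem:two}
Let $E$ be a set of action sequences on which $\sum_t((\mu-\mu')^\top x_t)^2\le I$. If a policy with a fixed hint has $\Pr_\mu(E)\ge1-\delta$ and $\Pr_{\mu'}(E)\le\delta$, then $I\ge2\log\frac1{4\delta}$.
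\end{lemma}

\begin{proof}
Stop the policy just before the sum would exceed $I$. Under either parameter, the event that it is never stopped and its actions lie in $E$ has the same probability as $E$. By \eqref{eq:KL}, the stopped experiments have divergence at most $I/2$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{book} states that $\Pr_\mu(A^c)+\Pr_{\mu'}(A)\ge\frac12e^{-\mathrm{KL}}$ for every event $A$. So $2\delta\ge\frac12e^{-I/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hint}}

Assume $\eps>0$. By Auerbach's lemma there are unit vectors $e_1,e_2$ and vectors $\xi_1,\xi_2$ of dual norm $1$ with $\xi_i^\top e_j=\mathbf 1\{i=j\}$. Let
\[
B=-16c\,e_2\xi_1^\top,\qquad\mu=-\tfrac12\xi_1-\tfrac18\xi_2 .
\]
An action $x$ is safe for $\mu$ exactly when $u(x):=\frac12-\xi_1^\top x\ge0$. All gaps below refer to $\mu$.

Let $x$ be safe, and write $u=u(x)$ and $\pi=u/(\frac12+u)\le2u$. The action $x'=(1-\pi)x+\pi e_1$ has $u(x')=0$, and $f(x)-f(x')=\frac u2-\frac\pi8\xi_2^\top x\ge\frac u4$. Hence
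\begin{equation}\label{eq:u}
\gap(x)\ge u(x)/4 .
\end{equation}
In particular $u(x^*)=0$. Let $b=\xi_2^\top x^*$ and $\xi=\xi_2-2b\xi_1$, so that $\|\xi\|_*\le3$. We have
\[
\xi_2^\top x-b=4u-8\gap(x),\qquad\xi^\top x=(\xi_2^\top x-b)+2bu .
\]
By \eqref{eq:u}, $|\xi^\top x|\le16\gap(x)$. So $(\xi^\top x)^2\le48\gap(x)$ for every safe $x$.

Now put
\[
s=\frac\eps8\wedge\Big(\frac{\log(1/(4\delta))}{12T}\Big)^{1/3},\qquad\mu'=\mu-s\xi .
\]
Then $\|\mu'\|_*\le\frac58+\frac38=1$. An action is safe for $\mu'$ exactly when $\xi_1^\top x\le\frac1{2(1+8s)}$. Such an action has $u(x)\ge2s$, and so it has gap at least $s/2$. The safe set of $\mu'$ is contained in that of $\mu$ and contains $x^*/(1+8s)$. Since $\xi^\top x^*=0$, this gives
\[
-3s\le\ell^*(\mu')-\ell^*(\mu)\le8s .
\]
The hint $\tilde\ell=\ell^*(\mu)$ is therefore valid for both parameters.

Suppose a policy achieves regret $R<Ts/2$ at both. Let $E$ be the set of action sequences that are safe and have regret at most $R$ under $\mu$. Each of them contains an action with gap less than $s/2$, which is unsafe for $\mu'$. So $\Pr_{\mu'}(E)\le\delta$. Lemma \ref{lem:two} applies with
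\[
I=48s^2R<24Ts^3\le2\log\tfrac1{4\delta},
\]
a contradiction. Thus $\Rc_T(\eps)\ge Ts/2$, which implies the claim. \qed

\subsection{Proof of Theorem \ref{thm:lp}}

The upper bound follows from Corollary \ref{cor}, \eqref{eq:GT}, and Lemmas \ref{lem:mod} and \ref{lem:est}. For the lower bound, $\Rc_T(\eps)\ge\Rc_T(0)$, and Theorem \ref{thm:hint} gives the second term. It remains to obtain the first term when $\ell^*$ is known exactly. The positive constants $A_i,b_i$ below depend only on $p$. When $P=\infty$, powers with exponent $1/P$ equal $1$.

\paragraph{Coordinates.}
Let $m=\lfloor d/3\rfloor$. Our instances ignore the last $d-3m$ coordinates, so we may assume $d=3m$. On $\R^m$ write $|v|_p=(\frac1m\sum_i|v_i|^p)^{1/p}$ and $\langle v,v'\rangle=\frac1m\sum_iv_iv_i'$. After a linear change of variables, an action is $x=(a,v,e)\in(\R^m)^3$ and
\[
\|x\|^p=\tfrac12|a+v|_p^p+\tfrac12|a-v|_p^p+|e|_p^p ,
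\]
with a maximum when $p=\infty$. Put $F(x)=\langle\mathbf 1,a\rangle$ and $q(x)=1-F(x)$. Let $(U,Y)=(v,e)$ if $p\ge2$, and $(U,Y)=(e,v)$ if $p<2$. We claim that for some $A_1\ge1$ and all $x\in\D$,
\begin{equation}\label{eq:cap}
|U|_Q\le A_1q^{1/Q},\qquad|Y|_p\le A_1q^{1/P}.
\end{equation}
Indeed, for finite $p$, convexity gives $|e|_p^p\le1-|a|_p^p\le1-|F|^p\le pq$, and for $p=\infty$ we have $|e|_\infty\le1$. For $p\ge2$, comparison of normalized norms gives $|a|_2^2+|v|_2^2\le1$, so $|v|_2^2\le1-F^2\le2q$. For $p<2$, \eqref{eq:uc} applied to $(a,\pm v,0)$ gives $(p-1)|v|_p^2\le1-F^2\le2q$.

Conversely, let $\sigma\in(0,1)$, $\zeta\in\{\pm1\}^m$ and $0\le a_0\le1-\sigma$. The point with
\begin{equation}\label{eq:test}
a=a_0\mathbf 1,\qquad U=0,\qquad Y=\sigma^{1/P}\zeta
\end{equation}
lies in $\D$. This is clear for $p=\infty$, and otherwise $\|x\|^P\le(1-\sigma)^P+\sigma\le1$.

\paragraph{The instances.}
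Let $S$ map $x$ to the point whose $U$-block is $Y(x)$ and whose other blocks vanish. Then $\|S\|\le1$. For $\sigma\in(0,1/4]$, to be chosen later, put
\[
\gamma=\frac{\sigma^{2/Q-1/P}}{2A_1},\qquad\rho=\gamma\sigma^{1/P}=\frac{\sigma^{2/Q}}{2A_1}\le\sigma .
\]
For $\zeta\in\{\pm1\}^m$ define
\[
F_\zeta(x)=F(x)+\gamma\langle\zeta,U\rangle,\qquad\mu_\zeta^\top x=-\frac{F_\zeta(x)}{4(1-2\sigma)},\qquad B=-4c\,(\mathrm{Id}-S).
\]
Assumption \ref{a:norm} holds, and $x$ is safe exactly when
\begin{equation}\label{eq:safe}
F_\zeta(x)\le1-2\sigma+\gamma\langle\zeta,Y\rangle .
\end{equation}
Changing the signs of $v_i$ and $e_i$ is an isometry that commutes with $B$ and flips $\zeta_i$. So all these instances have the same optimal loss, and the exact hint reveals nothing about $\zeta$.

Let $\Gamma(x)$ be the maximum of $F_\zeta$ over the safe set minus $F_\zeta(x)$. For safe $x$ we have $0\le\Gamma(x)\le4\gap(x)$ and $\Gamma(x)\le4$. The point \eqref{eq:test} with $a_0=1-2\sigma+\rho$ is safe, so the maximum is at least $1-2\sigma+\rho$. By \eqref{eq:safe}, every safe $x$ satisfies
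\begin{equation}\label{eq:corr}
\gamma\langle\zeta,Y\rangle\ge\rho-\Gamma(x).
\end{equation}
Next, $2/Q-1/P\ge1-1/Q$. So \eqref{eq:cap} gives
\[
q\le2\sigma+\Gamma+\gamma|U|_Q\le2\sigma+\Gamma+\tfrac12\sigma^{1-1/Q}q^{1/Q}\le2\sigma+\Gamma+\tfrac12(\sigma+q).
\]
Using \eqref{eq:cap} again, and $1\le2/Q\le2$, we conclude that every safe $x$ satisfies
\begin{equation}\label{eq:energy}
q\le5\sigma+2\Gamma,\qquad|U|_Q^2\le A_2(\sigma^{2/Q}+\Gamma).
\end{equation}

\paragraph{Low regret reveals $\zeta$.}
Suppose a policy achieves regret $T\rho/8$ at every $\mu_\zeta$. On its success event, $\sum_t\Gamma(x_t)\le T\rho/2$, and so
\[
\sum_t|U(x_t)|_Q^2\le I_0:=2A_2T\sigma^{2/Q}.
\]
Modify the policy to play $0$ from the moment this sum would exceed $I_0$. The modification does not depend on $\zeta$ and changes nothing on the success event.

On that event the average action $\bar x$ is safe and has $\Gamma(\bar x)\le\rho/2$. By \eqref{eq:corr}, $\langle\zeta,Y(\bar x)\rangle\ge\sigma^{1/P}/2$. By \eqref{eq:energy} and \eqref{eq:cap}, $|Y(\bar x)|_p\le A_1(6\sigma)^{1/P}\le3A_1\sigma^{1/P}$. Let $\hat Y=Y(\bar x)/|Y(\bar x)|_p$, with $0/0=0$. Then
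\begin{equation}\label{eq:success}
\langle\zeta,\hat Y\rangle\ge b_1:=1/(6A_1)\qquad\text{with probability at least }7/8 .
\end{equation}

Now let $\zeta$ be uniform, and let $Z$ be the transcript of the modified policy. Fix $y$ with $|y|_p\le1$. Its entries of magnitude above $A_3$ contribute at most $A_3^{1-Q}$ to $\langle\zeta,y\rangle$. Choose $A_3$ to make this $b_1/2$, and apply Hoeffding's inequality to the other entries. Together with symmetry, this gives
\[
\Pr(\langle\zeta,y\rangle\ge b_1)\le\pi_0:=\tfrac12\wedge e^{-b_2m}.
\]
So the event in \eqref{eq:success} has probability at most $\pi_0$ under the product of the laws of $\zeta$ and $Z$. The binary entropy of $1/8$ is less than $0.55\log2$. By data processing, the mutual information satisfies
\begin{equation}\label{eq:Ilow}
I(\zeta;Z)\ge\tfrac78\log(1/\pi_0)-0.55\log2\ge0.3\,b_2m .
\end{equation}

\paragraph{Bounding the information.}
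Let $\zeta^{(i)}$ be $\zeta$ with its $i$th sign flipped. Independence of the signs and convexity of the divergence give
\[
I(\zeta;Z)\le\sum_iI(\zeta_i;Z\mid\zeta_{-i})\le\E\sum_i\mathrm{KL}\big(\Pr\nolimits_{\mu_\zeta}\,\|\,\Pr\nolimits_{\mu_{\zeta^{(i)}}}\big).
\]
We have $|(\mu_\zeta-\mu_{\zeta^{(i)}})^\top x|\le\gamma|U_i|/m$ and $\sum_iU_i^2\le m^{2/Q}|U|_Q^2$. By \eqref{eq:KL},
\[
I(\zeta;Z)\le\tfrac12\gamma^2m^{2/Q-2}I_0\le A_4\,m^{2/Q-2}\,T\,(\sigma^{2/Q})^{3-\alpha}.
\]
Choose $\sigma^{2/Q}=b_3(m^{3-2/Q}/T)^{1/(3-\alpha)}$. For small $b_3$ we have $\sigma\le1/4$, because $T\ge d^{3-2/Q}$, and the last bound contradicts \eqref{eq:Ilow}. Hence $\Rc_T(0)\ge T\rho/8$. Since $m\ge d/5$, this has the required order. \qed

\section{Proof of Theorem \ref{thm:only}}

Part (i) follows from Corollary \ref{cor} with $\eps=0$ and $\psi=\|\cdot\|_2^2$. We prove (ii).

\paragraph{The optimal action.}
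Let $\mu\in\Theta$ and $a=B^\top\mu$. Then $\|a\|_2>c$, and the component $\mu_\perp$ of $\mu$ orthogonal to $a$ is nonzero. The unconstrained minimizer is unsafe, so the constraint is active and
\[
x^*=\frac{c\,a}{\|a\|_2^2}-\sqrt{1-\frac{c^2}{\|a\|_2^2}}\ \frac{\mu_\perp}{\|\mu_\perp\|_2}.
\]
The optimality conditions give $\lambda,\chi\ge0$ with
\begin{equation}\label{eq:kkt}
w(\mu):=\mu+\lambda B^\top\mu=-\chi x^* .
\end{equation}
Here $\chi>0$ because $\mu$ and $a$ are independent, and $\lambda>0$ because $x^*$ is not the unconstrained minimizer. As $a$ and $x^*$ are independent, $\lambda$ and $\chi$ are smooth functions on $\Theta$. For safe $x$, \eqref{eq:kkt} gives
\begin{equation}\label{eq:growth}
\gap(x)=\lambda(c-g(x))+\chi(1-x^\top x^*)\ge\lambda(c-g(x))+\tfrac\chi2\|x-x^*\|_2^2 .
\end{equation}
Differentiate the identities $\|x^*\|_2^2=1$ and $\mu^\top Bx^*=c$ in a direction $\xi$, and use \eqref{eq:kkt}. This yields
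\begin{equation}\label{eq:grad}
\xi^\top\nabla\ell^*=\xi^\top x^*+\lambda\,\xi^\top Bx^* .
\end{equation}

Call $\mu\in M$ \emph{hard} if some vector $\xi$ tangent to $M$ at $\mu$ has $\xi^\top x^*=0$ and $\xi^\top Bx^*\ne0$.

\paragraph{A hard point forces regret of order $T^{2/3}$.}
Normalize $\xi$ so that $\|\xi\|_2=1$ and $b_0:=\xi^\top Bx^*>0$. Take a curve $\mu_s=\mu+s\xi+O(s^2)$ in $M$, and set $s=T^{-1/3}$. Fix $b>0$ with $b<\lambda b_0$ and $4b/\chi<2\log\frac1{4\delta}$. Let $E$ be the set of action sequences that are safe and have regret at most $bT^{2/3}$ under $\mu$.

Each sequence in $E$ contains an action $x$ with gap at most $bs$. By \eqref{eq:growth}, this action has $g(x)\ge c-bs/\lambda$ and $\|x-x^*\|_2=O(\sqrt s)$. For large $T$ it follows that
\[
\mu_s^\top Bx\ge c+s(b_0-b/\lambda)-O(s^{3/2})>c .
\]
So a policy that is safe on $M$ with probability $1-\delta$ has $\Pr_{\mu_s}(E)\le\delta$.

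Also $(\mu_s-\mu)^\top x=s\,\xi^\top(x-x^*)+O(s^2)$ for $x\in\D$. On $E$, \eqref{eq:growth} therefore gives
\[
\sum_t\big((\mu_s-\mu)^\top x_t\big)^2\le2s^2\cdot\frac{2bT^{2/3}}\chi+O(Ts^4)=\frac{4b}\chi+O(T^{-1/3}).
\]
By Lemma \ref{lem:two}, $\Pr_\mu(E)<1-\delta$ for all large $T$. This is the conclusion of (ii).

\paragraph{A hard point exists.}
Suppose that $\ell^*$ is not constant on $M$ and that no point of $M$ is hard. Since $M$ is connected, the differential of $\ell^*|_M$ is nonzero in a neighborhood of some $\mu_0\in M$. In this neighborhood, \eqref{eq:grad} shows that every tangent vector with $\xi^\top x^*=0$ also has $\xi^\top\nabla\ell^*=0$. Within the tangent space, the first condition defines a subspace of codimension at most one, and the second defines a subspace of codimension exactly one. The two subspaces therefore coincide.

Let $M'$ be the level set of $\ell^*|_M$ through $\mu_0$, restricted to this neighborhood. It is a $C^2$ submanifold of codimension $k+1$ in $\R^d$. We have just shown that $x^*$, and hence $w$, is normal to $M'$ at each of its points. So a local parametrization $\Phi$ of $M'$ satisfies $w(\Phi)^\top\partial_i\Phi=0$ for all $i$. Differentiating in the $j$th variable gives
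\[
(\partial_i\Phi)^\top Dw\,\partial_j\Phi=-w^\top\partial_i\partial_j\Phi,
\]
and the right side is symmetric in $i$ and $j$. Hence $\xi^\top Dw\,\xi'=\xi'^\top Dw\,\xi$ for all $\xi,\xi'$ tangent to $M'$ at $\mu_0$.

By \eqref{eq:kkt},
\[
Dw\,\xi=\xi+\lambda B^\top\xi+(\xi^\top\nabla\lambda)\,B^\top\mu_0 .
\]
Let $H$ be the space of vectors that are tangent to $M'$ at $\mu_0$ and orthogonal to $\nabla\lambda$. Its codimension in $\R^d$ is at most $k+2$. Since $\lambda>0$, the symmetry above gives $\xi^\top(B-B^\top)\xi'=0$ for all $\xi,\xi'\in H$. Thus $B-B^\top$ maps $H$ into $H^\perp$, and
\[
\rank(B-B^\top)\le\dim H^\perp+(d-\dim H)\le2k+4 .
\]
This contradicts the hypothesis of the theorem. So $M$ contains a hard point, and (ii) follows. \qed

\end{document}
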